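# Output Equivariance with Measured Lifts: A Local Characterisation of Analytic Systems with Autonomous Observer Error

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant output, combined with a lift that is evaluated on the measurements, can make the error dynamics of an observer independent of the system trajectory. This paper determines which systems admit such an *exact* design when no group, coordinates or observer dimension are prescribed. An analytic control-affine system satisfying the observability rank condition has a local exact observer if and only if a canonical Lie algebra of vector fields is transitive. For rational systems whose outputs are coordinates, this condition is decidable at generic points.

Three applications follow. Bearing-only SLAM has no exact observer when the linear velocity is an unrestricted input, but has an almost globally convergent one with constant gains when the camera travels along a fixed body axis that avoids the landmarks. A mechanical system with a complete analytic metric and position measurements has an exact observer near a rest state if and only if the metric is locally symmetric. Finally, for equal observability indices, we determine all systems whose error can be made locally linear, in the dimension of the state, by auxiliary dynamics of any order.

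## 1 Introduction

An observer is much easier to tune and analyse when its error obeys one differential equation along every trajectory of the system. There are two established ways to obtain this property.

The first is linearisation by output injection (Krener and Isidori, 1983; Krener and Respondek, 1985; see Xu et al., 2026, for a recent criterion). It uses measurements to cancel non-linear terms and requires a linear error system. Auxiliary dynamics enlarge its scope, but they have to be chosen by the designer (Back et al., 2006; Boutat and Busawon, 2011).

The second is symmetry (Bonnabel et al., 2008; Lageman et al., 2010). It allows a non-linear error system and requires a suitable Lie group. Barrau and Bonnabel (2017) characterise error autonomy for a given group. Barrau and Bonnabel (2022) identify the discovery of the group as the central question and construct one for two-frames systems. Van Goor and Mahony (2025) characterise the controllable systems whose error can be held constant by an input-driven model, with no condition on the output.

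The visual Simultaneous Localisation and Mapping (SLAM) observer of van Goor et al. (2020) uses both mechanisms, as does the direct attitude filter of Mahony et al. (2008). Its output is equivariant, and its lift is evaluated on measured quantities. The resulting error is autonomous, but the lift requires inverse depth measurements. The subsequent bearing-only design (van Goor et al., 2021) has trajectory-dependent error dynamics. It is natural to ask whether a different symmetry would avoid this loss and, more generally, which systems admit this architecture.

In this paper we answer the general question locally for analytic control-affine systems that satisfy the observability rank condition. Every such system has a largest Lie algebra of output-equivariant vector fields that the dynamics preserve *up to measured coefficients*. It may be infinite-dimensional, but observability forces its span over the functions of the output to be finitely generated. Theorem 5.1 shows that an exact observer of some dimension exists if and only if this algebra is transitive. Corollary 5.2 turns the criterion into a terminating algorithm for rational systems at generic points.

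Section 6 applies the criterion to the three problems described in the abstract. In the first two it also produces globally defined observers with constant gains, for landmarks off the line of travel and for compact symmetric spaces respectively.

## 2 Notation

Unless a statement is explicitly global, functions, maps and vector fields are real-analytic germs. Vector fields act on functions as derivations. The pull-back of a field $W$ by a local diffeomorphism $\varphi$ is $\varphi^*W=(\mathrm D\varphi)^{-1}W\circ\varphi$. If $\varphi_t$ is the flow of $Z$, then
$$
\tfrac{\mathrm d}{\mathrm dt}\varphi_t^*W=\varphi_t^*[Z,W]. \tag{1}
$$
A space of vector fields is *transitive* at a point if its values span the tangent space there. For a unit vector $y\in\mathbb R^3$ we write $\Pi_y=I_3-yy^\top$.

## 3 Problem formulation

Consider the system
$$
\dot x=\sum_i u_if_i(x),\qquad y=h(x), \tag{2}
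$$
near a point $x^\circ$ of an $m$-dimensional manifold $\mathcal M$. The sum is finite, $u_0=1$, and the remaining $u_i$ are measured inputs. The output $h:\mathcal M\to\mathcal N$ is a submersion, and $\dim\mathcal N=p$.

The *observability rank condition* holds if the iterated Lie derivatives of the components of $y$ along the $f_i$ include coordinates $\theta_1,\dots,\theta_m$ at $x^\circ$. We then take $\theta_j=y_j$ for $j\le p$.

**Definition 3.1.** An *exact observer* at $x^\circ$ has a state $X$ near $0\in\mathbb R^d$, for some $d$. It consists of a model
$$
\dot X=\sum_i u_ig_i(X,y),
$$
a state error $e(X,x)\in\mathcal M$ with $e(0,x)=x$, an output error $\delta(X,y)\in\mathcal N$, and vector fields $F_i$ on $\mathcal M$, such that

- **(E1)** $\mathrm D_Xe(0,x^\circ)$ is surjective;
- **(E2)** $h(e(X,x))=\delta(X,h(x))$;
- **(E3)** $\mathrm D_Xe\,g_i(X,h(x))+\mathrm D_xe\,f_i(x)=F_i(e)$ for every $i$.

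The estimate $\hat x$ is defined by $e(X,\hat x)=x^\circ$, and (E1) ensures that every nearby state can be represented. Condition (E2) expresses output equivariance without mentioning a group: the output of the error can be computed from the measurement. Condition (E3) states that $\dot e=\sum_i u_iF_i(e)$. The normalisation $e(0,x)=x$ only identifies the error space with $\mathcal M$. Innovation terms are added in Section 5.

The observer of van Goor et al. (2020) is exact, with $e$ and $\delta$ given by the group actions and $F_i=0$. So are the invariant observers of group-affine systems with equivariant output, and observers obtained by output injection in the sense of Krener and Isidori. Designs that do not impose (E2), such as that of Kazantzis and Kravaris (1998), are outside this definition. So are designs whose error has higher dimension than the state.

## 4 Symmetry of the observer problem

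Let $S$ be the ring of analytic functions of $y$, regarded as functions on $\mathcal M$. A vector field $Z$ is *projectable* if $ZS\subset S$. Its flow then descends to $\mathcal N$, and $h$ is equivariant for the two flows. For a real vector space $\mathcal V$ of fields, $S\mathcal V$ denotes its finite linear combinations with coefficients in $S$.

**Definition 4.1.** A real vector space $\mathcal V$ of projectable fields is *admissible* if
$$
[f_i,\mathcal V]\subset S\mathcal V\quad\text{for every } i. \tag{3}
$$
The *measured symmetry algebra* $\mathfrak q$ is the sum of all admissible spaces. We write $\mathcal A=S\mathfrak q$.

With constant coefficients in place of $S$, condition (3) is the infinitesimal group-affine property. The coefficients in $S$ represent the freedom to use measurements in the lift.

**Lemma 4.2.** *The space $\mathfrak q$ is an admissible Lie algebra. If $F_i-f_i\in\mathcal A$ for all $i$, then $\mathfrak q$ is also admissible for the system $(F_i,h)$.*

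*Proof.* A sum of admissible spaces is admissible. For $a\in S$ and projectable $Z,W$,
$$
[aZ,W]=a[Z,W]-(Wa)Z,\qquad Wa\in S. \tag{4}
$$
By (4) and the Jacobi identity, $\mathfrak q+[\mathfrak q,\mathfrak q]$ is admissible, so it equals $\mathfrak q$. Equation (4) then gives $[\mathcal A,\mathfrak q]\subset\mathcal A$, which proves the second claim. ∎

The algebra $\mathfrak q$ can be infinite-dimensional. For the double integrator $\dot y=z$, $\dot z=0$, it contains $\partial_y$, $y\partial_y+z\partial_z$ and every field $c(y)\partial_z$. The next lemma is what makes a finite-dimensional observer possible. It uses the filtration
$$
\mathcal O_0=S,\qquad \mathcal O_{k+1}=\mathcal O_k+\sum_iS\,f_i(\mathcal O_k),
$$
which is related to the degree condition of Krener and Respondek (1985).

**Lemma 4.3.** *Each $\mathcal O_k$ is a finitely generated $S$-module, and $\mathcal A\,\mathcal O_k\subset\mathcal O_k$. Under the observability rank condition, $\mathcal A$ is generated over $S$ by finitely many elements of $\mathfrak q$.*

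*Proof.* If finitely many functions $\theta$ generate $\mathcal O_k$, the chain rule shows that the functions $\theta$, $f_i\theta$ and $(f_iy_j)\theta$ generate $\mathcal O_{k+1}$.

The inclusion $\mathcal A\,\mathcal O_0\subset\mathcal O_0$ is projectability. Assume the inclusion for $k$, and take $Z\in\mathfrak q$, $a\in S$ and $\theta\in\mathcal O_k$. Since $[f_i,Z]\in\mathcal A$,
$$
Z(af_i\theta)=(Za)f_i\theta+af_i(Z\theta)-a[f_i,Z]\theta\in\mathcal O_{k+1}.
$$
The inclusion for $k+1$ follows by $S$-linearity.

Choose $k$ such that $\mathcal O_k$ contains the coordinates $\theta_1,\dots,\theta_m$. The map $Z\mapsto(Z\theta_1,\dots,Z\theta_m)$ embeds $\mathcal A$ in the finitely generated module $\mathcal O_k^m$. The ring $S$ of convergent power series is Noetherian, so $\mathcal A$ is finitely generated. Each generator involves only finitely many elements of $\mathfrak q$. ∎

### 4.1 Computation of the symmetry

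Call (2) *rational* if $x=(y,z)$ and the components of the $f_i$ belong to $\mathbb Q(y,z)$. Write $K=\mathbb Q(y)$. A property holds at *generic* points if it holds outside a proper algebraic subset.

We use the following part of Riquier–Janet theory (see Reid, 1991; Seiler, 2010). Consider a finite system of homogeneous linear partial differential equations with coefficients in $K$. A terminating algorithm computes a basis of its consequences of order zero. At generic points, the values of its analytic solution germs are exactly the vectors that satisfy these consequences.

**Proposition 4.4.** *For a rational system satisfying the observability rank condition at generic points, one can compute finitely many rational vector fields that generate $\mathcal A$ at generic points.*

*Proof.* Choose $\theta_j$ and $\mathcal O_k$ as in Lemma 4.3. Let $\mathcal E_0$ be the $K$-span of the fields $\partial/\partial\theta_j$ for $j\le p$ and $o\,\partial/\partial\theta_j$ for $j>p$, where $o$ ranges over the rational generators of $\mathcal O_k$. These fields are projectable, and $\mathfrak q\subset S\mathcal E_0$ at generic points.

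Suppose that $\mathfrak q\subset S\mathcal E_s$, and let $E_1,\dots,E_r$ be a $K$-basis of $\mathcal E_s$. For $Z=\sum_ja_j(y)E_j$,
$$
[f_i,Z]=\sum_ja_j[f_i,E_j]+\sum_{j,l}\frac{\partial a_j}{\partial y_l}(f_iy_l)E_j.
$$
Extend the $E_j$ to a $K$-basis of a space containing all the rational fields on the right. This basis remains independent over $S$, as one sees by clearing denominators and comparing monomials in $z$. At generic points, the conditions $[f_i,Z]\in S\mathcal E_s$ therefore say that the coefficients of the added basis vectors vanish. This is a linear differential system for $a$ with coefficients in $K$.

Let $\mathcal V_s$ be its space of solutions, and let $\mathcal E_{s+1}\subset\mathcal E_s$ be the subspace defined by its consequences of order zero. Then $\mathfrak q\subset\mathcal V_s\subset S\mathcal E_{s+1}$. By the quoted theorem, there are solutions whose coefficient matrix in a basis of $\mathcal E_{s+1}$ is invertible at the base point. Hence $S\mathcal V_s=S\mathcal E_{s+1}$.

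The dimensions cannot decrease indefinitely, so $\mathcal E_{s+1}=\mathcal E_s$ for some $s$. Then $\mathcal V_s$ is admissible, which gives $\mathcal V_s=\mathfrak q$ and $\mathcal A=S\mathcal E_s$. ∎

## 5 Observer design

**Theorem 5.1.** *Suppose that the analytic system (2) satisfies the observability rank condition at $x^\circ$. It has an exact observer at $x^\circ$ if and only if $\mathfrak q$ is transitive at $x^\circ$. Necessity holds without the rank condition.*

*In the transitive case, let $Z_1,\dots,Z_d\in\mathfrak q$ generate $\mathcal A$, and choose any $F_i\in f_i+\mathcal A$. There is an exact observer of dimension $d$, with innovation inputs $\Delta_1,\dots,\Delta_d$, whose error satisfies*
$$
\dot e=\sum_iu_iF_i(e)+\sum_a\Delta_aZ_a(e),\qquad \delta=h(e), \tag{5}
$$
*while $(X,x)$ remains near $(0,x^\circ)$.*

*Proof.* **Necessity.** Given an exact observer, write $\partial_a=\partial/\partial X_a$ and define the $X$-dependent fields
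$$
Y_a=(\mathrm D_xe)^{-1}\partial_ae
$$
on $\mathcal M$. Differentiating (E2) gives $\mathrm Dh\,Y_a=(\mathrm D_y\delta)^{-1}\partial_a\delta$. Thus $Y_a$ and all its derivatives with respect to $X$ are projectable.

On $\mathbb R^d\times\mathcal M$, set
$$
D_a=\partial_a-Y_a,\qquad T_i=f_i+\sum_ag_i^a\partial_a.
$$
The fields $D_a$ form a basis of $\ker\mathrm De$, and (E3) reads $T_ie=F_i(e)$. It follows that $[T_i,D_b]e=0$, so $[T_i,D_b]$ is a combination of the $D_a$. Direct calculation gives
$$
[T_i,D_b]=-[f_i,Y_b]-\sum_ag_i^a\,\partial_aY_b-\sum_a(D_bg_i^a)\,\partial_a.
$$
The $\partial_a$ components show that the combination is $-\sum_a(D_bg_i^a)D_a$. The components along $\mathcal M$ then yield
$$
[f_i,Y_b]=-\sum_ag_i^a\,\partial_aY_b-\sum_a(D_bg_i^a)\,Y_a. \tag{6}
$$
All coefficients in (6) depend only on $(X,y)$, because $Y_b$ is projectable.

Let $\mathcal V$ be the real span of the $X$-derivatives of the $Y_b$ at $X=0$, of all orders including zero. Differentiating (6) repeatedly with respect to $X$ shows that $\mathcal V$ is admissible. It is transitive by (E1), and hence so is $\mathfrak q$. For later use, (E3) at $X=0$ also gives
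$$
F_i-f_i=\sum_ag_i^a(0,y)\,Y_a|_{X=0}\in\mathcal A. \tag{7}
$$

**Sufficiency.** Lemma 4.3 provides the generators $Z_a$. Let $\varphi^a_t$ be their flows, and define
$$
e(X,\cdot)=e_X=\varphi^1_{X_1}\circ\dots\circ\varphi^d_{X_d}.
$$
Transitivity gives (E1). Each flow descends to $\mathcal N$, which gives (E2).

The next step adapts the classical flow argument for finitely generated modules of vector fields (Hermann, 1962). Write $[Z_a,Z_b]=\sum_c\gamma_{ab}^cZ_c$ with $\gamma^c_{ab}\in S$. By (1),
$$
\tfrac{\mathrm d}{\mathrm dt}(\varphi_t^a)^*Z_b=\sum_c(\gamma_{ab}^c\circ\varphi_t^a)\,(\varphi_t^a)^*Z_c.
$$
The coefficients of this linear equation depend only on $(t,y)$. Its fundamental matrix therefore expresses $(\varphi_t^a)^*Z_b$ as a combination of the $Z_c$ with coefficients analytic in $(t,y)$. Since $[Z_a,f_i]\in\mathcal A$, integrating (1) gives the same conclusion for $(\varphi_t^a)^*f_i-f_i$.

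The field $Y_a=(\mathrm D_xe)^{-1}\partial_ae$ is the pull-back of $Z_a$ by $\varphi^{a+1}_{X_{a+1}}\circ\dots\circ\varphi^d_{X_d}$. Composing the preceding relations gives
$$
Y_a=\sum_cB_a^cZ_c,\qquad e_X^*Z_a=\sum_cC_a^cZ_c,\qquad e_X^*F_i-f_i=\sum_c\beta_i^cZ_c,
$$
where $B$, $C$ and $\beta_i$ are analytic in $(X,y)$ and $B(0,y)=I$. Define the observer by
$$
\dot X=B(X,y)^{-1}\Big(\sum_iu_i\beta_i(X,y)+C(X,y)\Delta\Big).
$$
Then
$$
(\mathrm D_xe)^{-1}\dot e=\sum_iu_if_i+\sum_a\dot X_aY_a=e_X^*\Big(\sum_iu_iF_i+\sum_a\Delta_aZ_a\Big).
$$
This is (5), and setting $\Delta=0$ gives (E3). ∎

**Corollary 5.2.** *For the systems of Proposition 4.4, an exact observer exists either at generic points or at no point where the system is defined. A terminating algorithm decides which case holds.*

*Proof.* Test whether the computed generators have rank $m$ over $\mathbb Q(y,z)$, and apply Theorem 5.1. The set of points that admit an exact observer is open, so it is empty if it contains no generic point. ∎

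**Remark 5.3.** By transitivity, one may choose $F_i(x^\circ)=0$, and the innovation in (5) acts in every direction. Gain design is then a single stabilisation problem, independent of the state trajectory. The theorem is a local structural result and does not itself assert convergence.

## 6 Applications

### 6.1 Visual SLAM without depth measurements

Modulo the choice of reference frame, a SLAM configuration is described by the camera-frame positions $q_1,\dots,q_n\in\mathbb R^3\setminus\{0\}$ of the landmarks. They satisfy
$$
\dot q_a=-\Omega\times q_a-V,\qquad y_a=q_a/|q_a|. \tag{8}
$$
The angular velocity $\Omega$ is unrestricted. The linear velocity $V$ ranges over a non-zero subspace $\mathbb V\subset\mathbb R^3$.

**Theorem 6.1.** *If $\mathbb V=\mathbb R^3$, then (8) has no exact observer at any state, for any $n$. If $\dim\mathbb V\le2$, it has one at every state with no landmark in $\mathbb V$.*

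*Proof.* Let $\mathbb V=\mathbb R^3$ and $z_a=|q_a|^{-1}$. The field $f_V$ of a constant linear velocity satisfies $f_Vy_a=-z_a\Pi_{y_a}V$. Take $Z\in\mathfrak q$ and write $Zy_a=\xi_a(y)$, so that $\xi_a\perp y_a$. Since $[f_V,Z]$ is projectable, the expression
$$
[f_V,Z]y_a=-\sum_bz_b\,\mathrm D_{y_b}\xi_a[\Pi_{y_b}V]+(Zz_a)\Pi_{y_a}V-z_a(\xi_ay_a^\top+y_a\xi_a^\top)V
$$
is independent of $z$. Fix $y$ and choose $V=y_a$. The only remaining term that involves $z_a$ is $-z_a\xi_a$. Hence $\xi_a=0$, and $\mathfrak q$ is not transitive.

For the other cases it suffices to treat one landmark $q$. Choose orthonormal axes whose first vectors span $\mathbb V$, and write
$$
q=\zeta^{-1}(w,\cos\phi,\sin\phi)\quad(\dim\mathbb V=1),\qquad q=\zeta^{-1}(w_1,w_2,1)\quad(\dim\mathbb V=2). \tag{9}
$$
All coordinates except $\zeta$ are functions of the bearing. The translation fields are $-\zeta\partial_{w_j}$, so the observability rank condition holds.

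Let $\mathfrak g$ be spanned by the fields $\partial_{w_j}$, the field $w\cdot\partial_w+\zeta\partial_\zeta$ and, in the first case, $\partial_\phi$. This is a transitive Lie algebra of projectable fields that commutes with the translation fields. The rotation fields are projectable and commute with the scaling of $q$, so they belong to $S\mathfrak g$. By (4), $\mathfrak g$ is admissible, and Theorem 5.1 applies. ∎

For $V=(v,0,0)$, the algebra $\mathfrak g$ integrates to the product of $\mathbf{SO}(2)$ and the orientation-preserving affine group of the line. This gives an explicit design. Take $\zeta>0$, and put
$$
\Omega_r=\Omega_2\cos\phi+\Omega_3\sin\phi,\qquad \Omega_\phi=-\Omega_2\sin\phi+\Omega_3\cos\phi.
$$
In the coordinates (9), the kinematics are
$$
\dot\phi=w\Omega_r-\Omega_1,\qquad \dot w=(1+w^2)\Omega_\phi-v\zeta,\qquad \dot\zeta=w\Omega_\phi\zeta.
$$
Define the errors
$$
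e_\phi=\phi-\hat\phi,\qquad e_w=(w-\hat w)/\hat\zeta,\qquad e_\zeta=\zeta/\hat\zeta.
$$
The first two are measured. For constants $k_0,k_1,k_2>0$, use the following observer for each landmark:
$$
\begin{aligned}
\dot{\hat\phi}&=w\Omega_r-\Omega_1+k_0v\sin e_\phi,\\
\dot{\hat\zeta}&=(w\Omega_\phi-k_2ve_w)\hat\zeta,\\
\dot{\hat w}&=(1+w^2)\Omega_\phi-v\hat\zeta(1-k_1e_w)-e_w\dot{\hat\zeta}.
\end{aligned} \tag{10}
$$
The estimate $\hat q$ is obtained from $(\hat\phi,\hat w,\hat\zeta)$ through (9).

**Theorem 6.2.** *Suppose that the inputs are continuous, $v\ge0$, the distance travelled $s(t)=\int_0^tv$ tends to infinity, and the landmark never lies on the first camera axis. For every initial estimate with $\hat\zeta>0$, the solution of (10) exists for all $t\ge0$, and*
$$
\dot e_\phi=-k_0v\sin e_\phi,\qquad \dot e_w=v(1-e_\zeta-k_1e_w),\qquad \dot e_\zeta=k_2v\,e_we_\zeta. \tag{11}
$$
*Unless $e_\phi(0)=\pi$ modulo $2\pi$, the error $|\hat q-q|$ tends to zero exponentially in $s$.*

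*Proof.* Substitution gives (11), which is time-invariant in the variable $s$. The function
$$
\mathcal L=\tfrac12k_2e_w^2+e_\zeta-1-\log e_\zeta
$$
is proper on $\mathbb R\times(0,\infty)$, and $\mathrm d\mathcal L/\mathrm ds=-k_1k_2e_w^2$. The errors therefore exist for all time. So does the estimate, which is determined by the errors and the true state.

LaSalle's principle gives $(e_w,e_\zeta)\to(0,1)$. The linearisation there has characteristic polynomial $\lambda^2+k_1\lambda+k_2$, so convergence is exponential. The angle $e_\phi$ tends exponentially to zero unless it starts at $\pi$. Finally,
$$
|\hat q-q|\le|e_w|+|q|\big(|e_\zeta-1|+|e_\phi|\big),\qquad |q|\le|q(0)|+s,
$$
which proves the claim. ∎

**Remark 6.3.** The observer uses three states per landmark and requires neither depth nor optical flow. It also covers a general velocity $V=vd$ if the unit vector $d$ is $C^1$ and $\dot d$ is known. Solve $\dot Q=(d\times\dot d)^\times Q$ in $\mathbf{SO}(3)$, with the first column of $Q(0)$ equal to $d(0)$. Then $Q^\top q$ satisfies (8) with inputs $(v,0,0)$ and $Q^\top(\Omega+d\times\dot d)$. The additional input $\dot d$ thus removes the obstruction in Theorem 6.1.

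The analysis is noise-free, and $w$ is sensitive to bearing noise near the line of travel. Classical observer forms for these kinematics were studied by Dahl et al. (2010).

### 6.2 Mechanical systems

Let $\mathcal N$ be a Riemannian manifold with curvature tensor $R$. Consider the system on $\mathcal M=T\mathcal N$ given by
$$
\dot y=v,\qquad \nabla_tv=P_u(y):=\sum_iu_iP_i(y), \tag{12}
$$
where the $P_i$ are analytic force fields and the position $y$ is measured. Coordinates on $\mathcal N$ can remove the quadratic velocity terms only if $R=0$ (Spong, 1992). For general metrics, Aghannan and Rouchon (2003) give a locally convergent intrinsic observer.

**Theorem 6.4.** *Let $\mathcal N$ be connected, complete and analytic. If (12) has an exact observer at some state $(y^\circ,0)$, then $\nabla R=0$. Conversely, if $\nabla R=0$, it has an exact observer at every state.*

*Proof.* With $\Gamma$ denoting the Christoffel symbols, define the lifts of a vector field $c$ on $\mathcal N$ by
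$$
c^V=c\cdot\partial_v,\qquad c^H=c\cdot\partial_y-\Gamma(c,v)\cdot\partial_v,\qquad c^C=c^H+(\nabla_vc)^V.
$$
The drift is $f_0=v^H+P_0^V$, and a calculation in coordinates gives
$$
[f_0,\xi^C+c^V]=\big((L_\xi\nabla)(v,v)\big)^V-c^H+\big(\nabla_vc+[P_0,\xi]\big)^V. \tag{13}
$$

Pass to the universal cover, and write its de Rham decomposition as $\mathbb R^k\times\mathcal N'$, where $\mathcal N'$ has no flat factor. We use the following standard consequence of completeness and analyticity (Kobayashi and Nomizu, 1963, Chapter VI, §§2, 3 and 6). Every affine field, that is, every germ $\xi$ with $L_\xi\nabla=0$, is the sum of an affine field on $\mathbb R^k$ and a Killing field on $\mathcal N'$. Primes denote components along $\mathcal N'$.

If $Z\in\mathfrak q$, then $Z$ and $[f_0,Z]$ are both projectable. This forces $Z=\xi^C+c^V$ for some $\xi$ and $c$. All elements of $\mathcal A$ are therefore affine in $v$, and (13) shows that $\xi$ is an affine field.

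Now compare the horizontal part and the part linear in $v$ in the relation $[f_0,Z]\in\mathcal A$. For each $y$ near $y^\circ$, there is an affine field $\eta$, depending on $y$, such that
$$
\eta(y)=-c(y),\qquad \nabla\eta(y)=\nabla c(y). \tag{14}
$$
Thus $\nabla c'$ is skew-symmetric along $\mathcal N'$, and $c'$ restricts to a Killing field on the slice through $y^\circ$. At a point $y$ of that slice, the Killing field $c'-\eta'$ has value $2c'(y)$ and zero covariant derivative. It preserves the curvature $R'$ of $\mathcal N'$, so $\nabla_{c'(y)}R'=0$.

If an exact observer exists at $(y^\circ,0)$, then $\mathfrak q$ is transitive there. Finitely many of the fields $c$ then span $T\mathcal N$ near $y^\circ$. Hence $\nabla R=0$ near $y^\circ$, and everywhere by analyticity.

Conversely, suppose that $\nabla R=0$, so that the universal cover is a symmetric space. Let $\mathcal V$ consist of the fields $\xi^C+c^V$ with $\xi$ and $c$ Killing. It is transitive, and $S\mathcal V$ contains the vertical lift of every vector field on $\mathcal N$.

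The geodesic reflection at $y$ carries a Killing field $c$ to a Killing field $\eta$ satisfying (14). The coefficients of $\eta$ in a fixed basis are analytic in $y$, so (13) belongs to $S\mathcal V$. The brackets with the input fields $P_i^V$ are vertical lifts. Thus $\mathcal V$ is admissible. The observability rank condition holds because $f_0y=v$, and Theorem 5.1 applies. ∎

On a compact connected symmetric space the design is global. Let $T_y(a)$ be the Killing field with value $a$ and zero covariant derivative at $y$. Choose a smooth Morse function $U$ whose only local minimum is $y^\circ$. The observer state consists of an isometry $Q$ and a Killing field $\xi$. With isometries acting on tangent vectors by their differentials, set
$$
e_y=Q^{-1}y,\qquad e_v=Q^{-1}(v-\xi(y)),\qquad \gamma=Q\operatorname{grad}U(e_y).
$$
The observer is
$$
\dot Q=\eta\circ Q,\qquad \eta=T_y\big(2\xi(y)+k_1\gamma\big)-\xi,\qquad \dot\xi=T_y\big(P_u(y)-\nabla_{\xi(y)}\xi+k_2\gamma\big). \tag{15}
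$$

**Proposition 6.5.** *On a compact connected symmetric space, with continuous inputs and $k_1,k_2>0$, the solutions of (15) exist for all $t\ge0$, and*
$$
\dot e_y=e_v-k_1\operatorname{grad}U(e_y),\qquad \nabla_te_v=-k_2\operatorname{grad}U(e_y). \tag{16}
$$
*The equilibrium $(y^\circ,0)$ is almost globally asymptotically stable and locally exponentially stable. In particular, $|v-\xi(y)|\to0$ for almost every initial error, with no bound required on the true velocity.*

*Proof.* Put $r=v-\xi(y)$. At the point $y$ we have $\eta=\xi+k_1\gamma$ and $\nabla\eta=-\nabla\xi$. Therefore
$$
Q\dot e_y=v-\eta(y)=r-k_1\gamma,\qquad Q\nabla_te_v=P_u-\dot\xi(y)-\nabla_v\xi-\nabla_r\eta=-k_2\gamma.
$$
This proves (16).

The proper function $k_2U(e_y)+\frac12|e_v|^2$ has derivative $-k_1k_2|\operatorname{grad}U|^2$. Hence $\xi(y)$ is bounded on bounded time intervals. The equation for $\xi$ then has linear growth, which gives existence for all time.

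By LaSalle's principle, the error converges to one of the finitely many equilibria of (16). At such a point, each Hessian eigenvalue $\mu$ of $U$ contributes the factor $\lambda^2+k_1\mu\lambda+k_2\mu$ to the characteristic polynomial. The minimum is therefore exponentially stable. All other equilibria are hyperbolic and unstable, so their stable manifolds have measure zero. ∎

### 6.3 Linear error through auxiliary dynamics

Let $m=\ell p$ with $\ell\ge2$. This is the setting of equal observability indices, and it includes scalar outputs. For $z=(z_0,\dots,z_{\ell-1})$ with $z_j\in\mathbb R^p$, put $z_\ell=0$ and define
$$
(Az)_j=z_{j+1},\qquad (Jz)_0=0,\qquad (Jz)_{j+1}=(\ell-1-j)z_j.
$$
Matrices of size $p\times p$ act on $z$ blockwise.

The system has an *extended observer form* at $x^\circ$ if there are an auxiliary system $\dot\omega=\alpha(\omega,y,u)$, of any finite dimension, and $\omega$-dependent local coordinates $\zeta(\omega,x)$ such that
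$$
\dot\zeta=A\zeta+\beta(\omega,y,u),\qquad \zeta_0=\zeta_0(\omega,y).
$$
Throughout this subsection, right-hand sides are analytic and affine in $u$. Forms of this type are studied by Boutat and Busawon (2011). The longer integrator chains allowed by Back et al. (2006) are not included.

**Theorem 6.6.** *An extended observer form exists at $x^\circ$ if and only if there are local coordinates $z$, with $z_0$ a function of $y$, in which*
$$
\dot z=Az+b(y,u)+\sum_{k=0}^{\ell-2}\Lambda_k(y,u)J^kz,\qquad \Lambda_k\in\mathbb R^{p\times p}. \tag{17}
$$
*In that case $(\ell-1)p^2$ auxiliary states suffice.*

*Proof.* Write $\equiv$ for equality of linear maps on the subspace $\{z_0=0\}$. This subspace is invariant under $J$, and $JA-AJ\equiv I$. Consequently
$$
J^kA-AJ^k\equiv kJ^{k-1},\qquad J^{\ell-1}\equiv0. \tag{18}
$$

**Sufficiency.** Given (17), put $W=\sum_{k=0}^{\ell-2}W_kJ^k$, with $W_0$ invertible and
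$$
\dot W_k=-(k+1)W_{k+1}-\sum_{j=0}^kW_j\Lambda_{k-j},\qquad W_{\ell-1}=0.
$$
By (18), $\dot W+WA+W\sum_k\Lambda_kJ^k\equiv AW$. Hence $\zeta=Wz$ gives an extended observer form, with $\zeta_0=W_0z_0$.

**Necessity.** An extended observer form gives an exact observer with state $(\omega,\hat\zeta)$, model $\dot{\hat\zeta}=A\hat\zeta+\beta$ and error $\zeta-\hat\zeta$. At the base value $\omega^\circ$, use the coordinates $z=\zeta(\omega^\circ,x)-\zeta(\omega^\circ,x^\circ)$. Then $F_0=Az$ and $F_i=0$ for $i\ne0$.

Let $\mathfrak q_A$ be the measured symmetry algebra of this linear system. Equation (7) and Lemma 4.2 give $f_i-F_i\in S\mathfrak q_A$. It remains to bound $\mathfrak q_A$.

Assign weight $j$ to $z_j$. By Lemma 4.3, for $Z\in\mathfrak q_A$ the function $Zz_j$ is a polynomial over $S$ of weight at most $j$. The dilations $z_j\mapsto\rho^jz_j$ fix $S$ and rescale $F_0$, so they preserve $\mathfrak q_A$. Therefore
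$$
\mathfrak q_A=\bigoplus_{k=0}^{\ell-1}\mathfrak q_k,\qquad [F_0,\mathfrak q_0]=0,\qquad [F_0,\mathfrak q_k]\subset S\mathfrak q_{k-1},
$$
where the elements of $\mathfrak q_k$ lower weight by $k$. We show by induction that every element of $\mathfrak q_k$ has the form
$$
b(z_0)\cdot\partial_{z_k}+B(z_0)J^kz. \tag{19}
$$

Write $D$ for the derivation $F_0$. For $Z\in\mathfrak q_k$, put $a(z_0)=Zz_k$.

If $k=0$, then $Zz_j=D^ja$ and $D^\ell a=0$. The term $a''(z_1,z_{\ell-1})$ occurs in $D^\ell a$ with a positive coefficient, so $a$ is affine and (19) holds.

Let $k\ge1$ and $r=\ell-k$. If $r=1$, then (19) holds by weight alone. If $r\ge2$, the induction hypothesis applied to $[Z,F_0]$ gives a matrix function $c(z_0)$ such that
$$
Zz_{k+j}-D(Zz_{k+j-1})=\nu_j\,c\,z_j,\qquad \nu_j=\frac{(\ell-1-j)!}{(r-j)!}>0,\qquad j=1,\dots,r. \tag{20}
$$
Since $Zz_\ell=0$, elimination yields
$$
D^ra+\sum_{j=1}^r\nu_jD^{r-j}(cz_j)=0.
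$$
The term linear in $z_r$ gives $c=-a'/\nu$, where $\nu=\sum_j\nu_j$. After this substitution, the coefficient of $a''(z_1,z_{r-1})$ is $\nu_2/\nu$ if $r=2$, and $\sum_{j\ge2}j\nu_j/\nu$ if $r\ge3$. Both are positive, so $a$ is affine.

The recursion (20) determines $Z$ from $a$. By (18), the fields (19) with constant $b$ and $B$ satisfy this recursion, and they realise every affine $a$. Thus $Z$ is one of them, which completes the induction.

It follows that each $f_i-F_i$ is a sum of fields of the form (19). The term $J^{\ell-1}z$ depends only on $z_0$ and can be absorbed into $b$. This gives (17). ∎

Setting every $\Lambda_k$ to zero recovers the classical observer form. The terms $\Lambda_kJ^kz$ therefore account for everything that auxiliary dynamics can add in this setting.

## 7 Conclusion

For analytic control-affine systems satisfying the observability rank condition, the local existence of an exact observer is governed by a single Lie algebra. The criterion covers observers of every finite dimension, and it is decidable at generic points for rational systems. It identifies the obstruction to dropping depth measurements from visual SLAM, and it supplies a bearing-only design when the direction of travel and its rate of change are known.

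The general theorem is local in both the system state and the observer state. A global version remains open, as does the question of whether a transitive $\mathfrak q$ always contains a finite-dimensional transitive admissible subalgebra.
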